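# RETRIEVAL OF $s$ RATIONALLY WEIGHTED SHIFTS FROM $O(\sqrt s)$ FOURIER COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a received signal is a noise-free weighted sum of at most $s$ unknown cyclic shifts of a known reference signal. For real weights, the number of Fourier coefficients needed to determine all such sums grows linearly in $s$. We show that rational weights behave differently. There is a fixed set of $O(\sqrt s)$ indices whose coefficients determine all shifts and weights, for every signal length, provided that the reference spectrum does not vanish at these indices. For unit weights, $O(\sqrt s/\log s)$ indices suffice. Both orders are optimal whenever the length is divisible by all positive integers up to $\sqrt s$. As a consequence, $\Theta(\sqrt s/\log s)$ traces of fixed powers are necessary and sufficient to determine every complex $s\times s$ matrix of finite order up to similarity. The index sets are chosen at random, and the results concern uniqueness from exact data.

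***Index Terms*—** Shift Retrieval, Compressive Sensing, Roots of Unity, Ramanujan Sums, Coin Weighing

## 1. INTRODUCTION

A signal that reaches a sensor along several paths arrives as a superposition of delayed copies. In the cyclic model, a known *reference signal* $\boldsymbol a\in\mathbb C^N$ produces the *received signal*

$$\boldsymbol b=\lambda_1C_{\ell_1}(\boldsymbol a)+\dots+\lambda_sC_{\ell_s}(\boldsymbol a),$$

where $C_\ell$ is the cyclic shift by $\ell$. With $\omega=\exp(2\pi\mathrm i/N)$, the Fourier coefficients of the two signals satisfy

$$B_k=A_k\sum_j\lambda_j\omega^{k\ell_j}.\tag{1}$$

Ohlsson et al. [1] showed that one coefficient can reveal a single shift. Clausen and Kurth [2, Theorem 4] showed that two coefficients determine two shifts with positive *rational* weights, if the shifts are smaller than Euler's totient $\varphi(N)$ and the coefficients used are nonzero. The restriction on the shifts cannot simply be dropped. For $N=6$, the sums $C_1(\boldsymbol a)+C_3(\boldsymbol a)$ and $\frac32C_2(\boldsymbol a)+\frac12C_5(\boldsymbol a)$ have the same $B_0$ and $B_1$.

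In this paper we ask how much rationality saves when there are $s$ shifts and neither the shifts nor the length are restricted.

Two upper bounds are known. Prony's method uses $2s$ consecutive coefficients and ignores rationality. For real weights and $N\ge2s$ this order is optimal, since fewer than $s$ coefficients impose fewer than $2s$ real equations on $2s$ given shifts. The other bound comes from Galois conjugation and ignores sparsity: one coefficient for each divisor of $N$ is necessary and sufficient to determine all integer signals, see Levinson and Viviano [3]. For highly divisible $N$, neither bound is sublinear in $s$. Kiss, Łaba, Marshall and Somlai [4] study the related problem of the least mass of a nonnegative integer signal with prescribed spectral zeros. We know of no earlier sublinear bound that is uniform in $N$.

We determine the worst-case number of coefficients up to a constant factor. It is $\Theta(\sqrt s)$ for rational weights and $\Theta(\sqrt s/\log s)$ for unit weights. Section 2 states the results and proves the lower bounds, which come from weights that depend only on the order of $\omega^\ell$. Section 3 shows that every ambiguity can be reduced to one of this kind, using the classical slicing of vanishing sums of roots of unity, see [4, 5]. Section 4 bounds the probability that such an ambiguity is detected at a random index. Its tools are Kane's sensitivity theorem [6] and an average over prime divisors with weights $\log p$, as in the von Mangoldt chains of [7]. Section 5 completes the proof by counting arguments in the tradition of coin weighing [8, 9].

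**Notation:** The letter $p$ denotes a prime, $v_p(k)$ is its exponent in $k$, and $\Omega(d)$ counts prime factors with multiplicity. We write $[d\mid k]$ for the indicator of divisibility. An integer is *$y$-smooth* if it has no prime factor above $y$. All constants $c_i$, $\Gamma$, $\Gamma_i$, and those implied by $O$, $\ll$ and $\gg$, are absolute. Mertens' estimates and Chernoff's inequalities are used without further reference.

## 2. THE NUMBER OF COEFFICIENTS

This section states the main result and shows that it is sharp.

A *profile* is a finitely supported rational-valued function $f$ on the group of all complex roots of unity. Its transform is $\hat f(k)=\sum_\zeta f(\zeta)\zeta^k$. If $f(\omega^\ell)$ is the weight of the shift $\ell$, then (1) reads $B_k=A_k\hat f(k)$. We treat two models in parallel.

- In the *rational model*, the size $\|f\|$ is the number of nonzero values of $f$.
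- In the *integer model*, $f$ is integer-valued and $\|f\|=\sum_\zeta|f(\zeta)|$. This includes sums of shifts with unit weights.

**Theorem 1.** For every $s\ge2$ there is a set $K$ of positive integers such that any two profiles of size at most $s$ whose transforms agree on $K$ are equal, and

**(a)** $|K|\le\Gamma\sqrt s$ in the rational model;

**(b)** $|K|\le\Gamma\sqrt s/\log s$ in the integer model.

Thus, for every $N$ and every $\boldsymbol a$ with $A_k\ne0$ for $k\in K$ (indices modulo $N$), the coefficients $(B_k)_{k\in K}$ determine the shifts and their weights.

The proof occupies Sections 3–5. The matching lower bounds hold even if $K$ is tailored to $N$ and the weights are positive. Call a profile *radial* if its value at $\zeta$ depends only on the order of $\zeta$. By Galois invariance, a radial profile has a rational transform.

**Theorem 2.** Let $x=\lfloor\sqrt s\rfloor$, let $N$ be divisible by $1,\dots,x$, and let $K$ be a set of indices.

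**(a)** If $(B_k)_{k\in K}$ determines every sum of at most $s$ shifts with positive rational weights, then $|K|\ge x$.

**(b)** If it determines every sum of at most $s$ distinct shifts with unit weights, then $|K|\ge x/\log_2(2s+1)$.

**Proof.** The set $T$ of roots of order at most $x$ consists of at most $x^2\le s$ powers of $\omega$.

**(a)** The radial profiles supported in $T$ form a rational vector space of dimension $x$. Each index imposes one rational linear condition. If $|K|<x$, some nonzero $f$ in this space has $\hat f=0$ on $K$. Let $h$ be a large rational multiple of the indicator of $T$. Then $h$ and $h+f$ are positive on $T$ and cannot be distinguished.

**(b)** There are $2^x$ radial profiles on $T$ with values in $\{0,1\}$. Their transforms take integer values between $-s$ and $s$. Hence $(2s+1)^{|K|}\ge2^x$. □

Here are two consequences of Theorem 1. The first covers complex weights, which [2] mentions in connection with radio-frequency signals.

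**Corollary 3.** **(a)** Theorem 1(a) also holds for weights in $\mathbb Q(\mathrm i)$, with $K\cup(-K)$ in place of $K$.

**(b)** The least size of a set $K$ such that $(\operatorname{tr}U^k)_{k\in K}$ determines every $U\in\mathrm{GL}_s(\mathbb C)$ of finite order up to similarity is $\Theta(\sqrt s/\log s)$. The same order holds for determining the cycle type of a permutation of $s$ points from the numbers of fixed points of its powers.

**Proof.** **(a)** If $f=f_1+\mathrm if_2$ with rational $f_1,f_2$, then $\hat f(k)$ and the complex conjugate of $\hat f(-k)$ equal $\hat f_1(k)\pm\mathrm i\hat f_2(k)$.

**(b)** The eigenvalue multiplicities of $U$ form an integer profile of size $s$, and $U$ is diagonalizable. For a permutation matrix, the traces of all powers give the cycle type by Möbius inversion. This proves the upper bounds. Conversely, there are $2^{x-1}$ cycle types whose nontrivial cycles have distinct lengths at most $x=\lfloor\sqrt s\rfloor$. Each trace takes at most $s+1$ values on them. □

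## 3. REDUCTION TO RADIAL PROFILES

We must find indices at which no small nonzero profile has an identically vanishing transform. This section reduces the task to radial profiles and then counts those.

The idea is to treat one prime $p$ at a time. Either prescribing $v_p(k)$ lets us pass to a much smaller profile, or the profile is already radial in the direction of $p$, up to a shift.

Call $p$ *small* if $p<2^{30}$ and *large* otherwise. A *pattern* is a finite set $R$ of primes, containing all small primes, together with integers $r_p\ge0$ for $p\in R$. An index $k$ *matches* the pattern if $v_p(k)=r_p$ for all $p\in R$. The *weight* of the pattern is

$$W=\prod_{p\text{ small}}p^{r_p}\prod_{p\in R\text{ large}}\max(2,p^{r_p}).$$

**Lemma 4.** In either model, for every profile $f\ne0$ there are a pattern and a radial profile $g\ne0$ with the following properties.

**(a)** $\|g\|\le\|f\|/W$, and no prime in $R$ divides the order of a root in the support of $g$.

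**(b)** If $k$ matches the pattern and $\hat g(k)\ne0$, then $\hat f(k)\ne0$.

**Proof.** Fix $p$, and let $H_r$ be the group of $p^r$th roots of unity. Every root of unity factors uniquely as $z\eta$, where $z$ has $p$-power order and $\eta$ has order prime to $p$. The *slices* $f_z(\eta)=f(z\eta)$ are profiles, and $\|f\|=\sum_z\|f_z\|$.

Call $(z,z')$ an *$r$-pair* if $z/z'\in H_{r+1}$, $f_z\ne f_{z'}$, and the slices are constant on each of the cosets $zH_r$ and $z'H_r$. Such a pair exists for the largest $r$ for which the slices are constant on all cosets of $H_r$. Every $r$-pair satisfies

$$\|f_z-f_{z'}\|\le\|f\|/p^r.\tag{2}$$

Moreover,

$$v_p(k)=r\ \text{ and }\ \hat f(k)=0\quad\Longrightarrow\quad\hat f_z(k)=\hat f_{z'}(k).\tag{3}$$

To see this, write $\hat f(k)=\sum_w wU(w)$, where $U(w)=\sum_{x^k=w}\hat f_x(k)$ and $w,x$ have $p$-power order. The values of $U$ lie in a cyclotomic field of conductor prime to $p$. Over this field the cyclotomic polynomials $\sum_{j<p}T^{jp^{n-1}}$ are irreducible. Hence $\hat f(k)=0$ forces $U$ to be constant on the cosets of $H_1$. The map $x\mapsto x^k$ has kernel $H_r$ and sends $H_{r+1}$ onto $H_1$. Therefore

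$$p^r\hat f_z(k)=U(z^k)=U(z'^k)=p^r\hat f_{z'}(k),$$

which proves (3).

A *step* puts $p$ into $R$, sets $r_p=r$, and replaces $f$ by $f_z-f_{z'}$. Take one step for each small prime. Then take steps at large primes outside $R$ as long as there is an $r$-pair with $r\ge1$, or a $0$-pair with $\|f_z-f_{z'}\|\le\|f\|/2$. Each of these at least halves the size, so the process stops. By (2) and (3), the final profile has properties (a) and (b). We call it $f$ again and show that a shift of it is radial.

Let $p\notin R$. There is no $r$-pair with $r\ge1$, so there is a $0$-pair. Any coset of $H_1$ containing a $0$-pair carries more than half of $\|f\|$, so there is exactly one such coset. Let $f_w$ be a slice of least size in it. If two slices $f_z,f_{z'}$ of this coset differed from $f_w$, then

$$\|f\|<\|f_z\|+\|f_{z'}\|+2\|f_w\|\le\|f\|,$$

because the coset has at least two further elements. So exactly one slice, say the one at $z_p$, differs from the others. Shift so that $z_p=1$.

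We claim that for every $r\ge0$ the slices are constant on $H_{r+1}\setminus H_r$ and on each coset of $H_{r+1}$ other than $H_{r+1}$. We have just proved this for $r=0$. If it holds for $r-1$, the slices are constant on all cosets of $H_r$ other than $H_r$. The absence of $r$-pairs then gives the claim for $r$. Thus the slices depend only on the order of $z$.

We have $z_p=1$ whenever $p$ divides no order in the support. Hence $g(\zeta)=f(\zeta\prod_{p\notin R}z_p)$ is well defined and radial. Shifting changes neither the size nor the zeros of the transform. □

A *divisor sum* is a function $F(k)=\sum_d\alpha_d[d\mid k]$ with finitely many nonzero rational coefficients. For $F\ne0$, let $I(F)$ be the set of all divisors of the integers $d$ with $\alpha_d\ne0$. Put

$$m(F)=|I(F)|,\qquad X(F)=\Big(\sum_{d\in I(F)}\sqrt d\Big)^{2/3}.$$

Since $\sum_{j\le m}\sqrt j\ge\frac23m^{3/2}$, we have $m(F)\le2X(F)$.

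If a radial profile $g$ has the value $g_q$ on the roots of order $q$, the formula for Ramanujan sums shows that $\hat g$ is a divisor sum with

$$\alpha_d=d\sum_{q:\,d\mid q}\mu(q/d)\,g_q,\tag{4}$$

where $\mu$ is the Möbius function. Let $Q=\{q:g_q\ne0\}$. If $q\in Q$ is maximal under divisibility, then $\alpha_q=qg_q\ne0$. Hence $I(\hat g)$ is the set of divisors of the elements of $Q$.

**Lemma 5.** There is $\Gamma_1\ge3$ such that the following holds for $\tau\ge1$, $X=\Gamma_1\sqrt\tau$ and $1\le m\le X$.

**(a)** Every nonzero radial $g$ with $\|g\|\le\tau$ satisfies $X(\hat g)\le X$ and $m(\hat g)\le X$.

**(b)** At most $(2\mathrm e^2X^3/m^3)^m$ sets $I$ of $m$ positive integers satisfy $\sum_{d\in I}\sqrt d\le X^{3/2}$.

**(c)** In the integer model, at most $(4X/m)^{5m}$ radial profiles of size at most $\tau$ have $m(\hat g)=m$. Their coefficients $\alpha_d$ are integers of absolute value at most $X^5$.

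**Proof.** **(a)** In both models $\sum_{q\in Q}\varphi(q)\le\tau$. Put

$$x=\sqrt\tau,\qquad D(q)=\sum_{d\mid q}\sqrt d,\qquad h(q)=\prod_{p\mid q}(1-p^{-1/2})^{-1}.$$

Then $D(q)\le\sqrt q\,h(q)$ and $\varphi(q)\ge q/h(q)$. Expanding $h(q)^9=\prod_{p\mid q}(1+O(p^{-1/2}))$ over the divisors of $q$ gives $\sum_{q\le z}h(q)^9\ll z$.

We split $\sum_{q\in Q}D(q)$ into three parts. The terms with $q\le x$ contribute $O(x^{3/2})$. Those with $D(q)\le\varphi(q)/\sqrt x$ contribute at most $x^{3/2}$. Each remaining term has $q>x$ and $h(q)^4x/q>1$, hence $D(q)\le x^2h(q)^9q^{-3/2}$. By partial summation these terms also contribute $O(x^{3/2})$. Thus $X(\hat g)\ll\sqrt\tau$, and (a) follows.

**(b)** For $\lambda>0$, the number of sets is at most

$$\frac{\mathrm e^{\lambda X^{3/2}}}{m!}\Big(\sum_{d\ge1}\mathrm e^{-\lambda\sqrt d}\Big)^m\le\frac{\mathrm e^{\lambda X^{3/2}}}{m!}\Big(\frac2{\lambda^2}\Big)^m.$$

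Take $\lambda=m/X^{3/2}$.

**(c)** Fix $I=I(\hat g)$. Any $j$ orders with totients at most $z$ support a radial profile with at most $jz$ nonzero values. So (a) gives $j\le\Gamma_1\sqrt{jz}$. The $j$th smallest totient of an element of $I$ is therefore at least $j/\Gamma_1^2$. With $\lambda=m/\tau$, the number of integer vectors $(g_q)_{q\in I}$ with $\sum|g_q|\varphi(q)\le\tau$ is at most

$$\mathrm e^{\lambda\tau}\prod_{q\in I}\Big(1+\frac2{\lambda\varphi(q)}\Big)\le\mathrm e^m\prod_{j=1}^m\frac{3X^2}{mj}\le\Big(\frac{3\mathrm e^2X^2}{m^2}\Big)^m.$$

Multiply by the bound in (b). The last assertion follows from (4) and $d\le X^3$. □

## 4. DIVISOR SUMS AT A RANDOM INDEX

In this section we show that a divisor sum with $m(F)$ comparable to $X(F)$ is nonzero with probability bounded away from zero. The main point is to avoid losing a power of $\log X(F)$.

A *random index* is a formal product $\prod_pp^{V_p}$ with independent exponents, where for $r\ge0$

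$$\Pr[V_p=r]=\begin{cases}\frac14\left(\frac34\right)^r&p\text{ small},\\[2pt]\frac34\left(\frac14\right)^r&p\text{ large}.\end{cases}$$

A divisor sum depends on finitely many exponents, so it can be evaluated at a random index. Let $P(F)$ be the probability that its value is nonzero. Throughout this section, the elements of $I(F)$ have only large prime factors.

For large $p$ we realize the exponent as $V_p=\xi_p\xi'_p(1+V'_p)$. Here $\xi_p,\xi'_p$ are fair bits, $V'_p$ has the law of $V_p$, and all these variables are independent. Let $\partial_pF$ be the value of $F$ for $\xi_p\xi_p'=1$ minus its value for $\xi_p\xi_p'=0$. Define

$$F_p(k)=\sum_d\alpha_{pd}[d\mid k].$$

Then $\partial_pF$ is the value of $F_p$ with $V_p$ replaced by $V'_p$. If $p$ divides an element of $I(F)$, then $I(F_p)=\{d:pd\in I(F)\}$. Since either value of $\xi_p\xi'_p$ has probability at least $1/4$,

$$\Pr[\partial_pF\ne0]=P(F_p),\qquad P(F)\ge P(F_p)/4.\tag{5}$$

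The next lemma removes the factor $1/4$ when many primes are available. We use the following result.

**Kane's theorem** [6, Theorem 2]. Consider the sign of a real polynomial of degree at most $D\ge2$ in $n>1$ independent fair bits. The expected number of bits whose flip changes this sign is at most $\sqrt n\,(\log n)^{O(D\log D)}2^{O(D^2\log D)}$.

**Lemma 6.** Let $S$ be a nonempty finite set of large primes such that each $d\in I(F)$ has at most $(\log|S|)^{1/3}$ prime factors in $S$. Let $Z$ be the fraction of $p\in S$ for which $F=0$ and $\partial_pF\ne0$ at the random index. Then $\mathbb EZ\ll|S|^{-1/3}$.

**Proof.** Condition on everything except the $2|S|$ bits $\xi_p,\xi'_p$ with $p\in S$. Then $F$ is a polynomial of degree at most $2(\log|S|)^{1/3}$ in these bits. The events $F>0$ and $F<0$ are described by the signs of $F-\varepsilon$ and $F+\varepsilon$ for small $\varepsilon>0$. By Kane's theorem, the expected number of bits whose flip changes whether $F$ vanishes is at most $|S|^{1/2+o(1)}$.

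Let $E_p$ be the event that $F$ vanishes for exactly one of the two values of $\xi_p\xi'_p$. It is independent of $\xi'_p$ and contains the event $\{F=0,\ \partial_pF\ne0\}$. If $E_p$ occurs and $\xi'_p=1$, flipping $\xi_p$ changes whether $F$ vanishes. Hence $\sum_{p\in S}\Pr[E_p]\le2|S|^{1/2+o(1)}$. □

**Theorem 7.** There is $c_0>0$ such that every nonzero divisor sum involving only large primes satisfies

$$P(F)\ge c_0\sqrt{m(F)/X(F)}.$$

**Proof.** We first prove a bound with a logarithmic loss. We then show that a minimal counterexample would yield many smaller divisor sums $F_p$ with a better bound, contradicting Lemma 6.

Write $I=I(F)$ and $m=m(F)$. For $\frac14\le\beta\le\frac12$ let

$$M_\beta(I)=\Big(\frac1m\sum_{d\in I}d^\beta\Big)^{1/\beta}.$$

This power mean is nondecreasing in $\beta$. It satisfies $M_\beta\ge(m!)^{1/m}\ge m/\mathrm e$ and $\max I\le m^4M_\beta\le\mathrm e^4M_\beta^5$.

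*Step 1: a bound with a logarithmic loss.* Let $\nu$ be the least value of $\Omega(d)$ among the elements of $I$ that are maximal under divisibility. Applying (5) along the prime factors of such a $d$ ends at the nonzero constant $\alpha_d$. So $P(F)\ge4^{-\nu}$.

Every element of $I$ divides a maximal element $d$, and $d$ has at most $2^{\Omega(d)}$ divisors. Together with Hölder's inequality this gives

$$m\,2^{24\nu/5}\le\sum_{d\in I}2^{29\Omega(d)/5}\le\big(mM_{1/4}^{1/4}\big)^{4/5}\Big(\sum_{d\in I}\frac{2^{29\Omega(d)}}d\Big)^{1/5}.$$

The last sum is at most $\prod_{2^{30}<p\le\max I}(1-2^{29}/p)^{-1}$, which is $O((\log(3\max I))^{2^{29}})$. Taking fifth powers bounds $4^{12\nu}$. Consequently, for an absolute constant $B$ and all $\beta$ in our range,

$$P(F)\gg(m/M_\beta)^{1/12}(\log3M_\beta)^{-B}.\tag{6}$$

*Step 2: a minimal counterexample.* Put

$$\vartheta(m)=\tfrac14(1+\log m)^{-1/40},\qquad\Psi(F)=\mathrm e^{\vartheta(m)}\,\frac m{M_{1/2-\vartheta(m)}(I)}.$$

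Since $\Psi(F)\ge m/M_{1/2}=(m/X(F))^3$, it suffices to prove $P(F)\ge c_0\Psi(F)^{1/6}$. Suppose this fails, and choose a counterexample with least $m$. Write

$$\beta=\tfrac12-\vartheta(m),\qquad M=M_\beta(I),\qquad\delta=m/M\le\mathrm e,\qquad L=\log M.$$

Comparison with (6) gives $\delta^{1/12}\gg c_0^{-1}(\log3M)^{-B}$. By choosing $c_0\le1$ small, we may therefore assume that $L$ exceeds any given absolute constant. With constants independent of $c_0$, we then have

$$\delta\ge L^{-O(1)},\qquad P(F)\ge L^{-O(1)},\qquad\log m=L+O(\log L),\qquad\max I\le M^6.\tag{7}$$

Put $y=\exp(L^{9/10})$, $Y=ML^4$ and $\eta=L^{-1/20}$. Let $\mathcal P$ be the set of primes in $(y,Y]$ that divide an element of $I$. For $p\in\mathcal P$ write $I_p=I(F_p)$ and $m_p=|I_p|$.

*Step 3: most elements of $I$ consist mainly of primes in $\mathcal P$.* At most $m/L$ elements of $I$ exceed $Y$, and at most $m/L$ are smaller than $m/L$. At most $O(Y/y)$ integers up to $Y$ are divisible by the square of a prime above $y$. The number of integers up to $Y$ with a $y$-smooth divisor above $M^\eta$ is at most

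$$Y\sum_{\substack{q>M^\eta\\q\ y\text{-smooth}}}\frac1q\le YM^{-\eta/\log y}\prod_{p\le y}\big(1-p^{-1+1/\log y}\big)^{-1}\le Y\exp(-L^{1/20})L^{O(1)}.$$

By (7), these exceptions number $O(m/L)$ in total. Every other $d\in I$ satisfies $\sum_{p\in\mathcal P,\,p\mid d}\log p\ge(1-2\eta)L$. Hence

$$\sum_{p\in\mathcal P}m_p\log p\ge(1-3\eta)mL.\tag{8}$$

*Step 4: averaging over $p$.* For $p\in\mathcal P$ we have

$$mM^\beta\ge p^\beta\sum_{d\in I_p}d^\beta\ge p^\beta m_p(m_p/\mathrm e)^\beta.$$

Thus $m_p/m\le(\mathrm e/(\delta p))^{\beta/(1+\beta)}\le p^{-1/10}$. With $\sigma=L^{-41/40}/2000$, the mean value theorem gives

$$\vartheta(m_p)-\vartheta(m)\ge\sigma\log p\ge1/L.$$

Put $\beta'=\beta-1/L$ and $\delta_p=m_p/M_{\beta'}(I_p)\le\mathrm e$. Since $\frac14\le\frac12-\vartheta(m_p)\le\beta'$, we obtain

$$\Psi(F_p)/\Psi(F)\ge p^\sigma\delta_p/\delta.\tag{9}$$

Let $T_p=\sum_{d\in I,\,p\mid d}d^{\beta'}$ and $\gamma=\beta'/(1+\beta')\ge1/5$. The definition of $\delta_p$ can be rewritten as $m_p=(\delta_p/p)^\gamma T_p^{1-\gamma}$. The inequality $\log d\le L(d/M)^{1/L}$ holds for every $d\ge1$, so

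$$\sum_{p\in\mathcal P}T_p\log p\le\sum_{d\in I}d^{\beta'}\log d\le LmM^{\beta'}.$$

Hölder's inequality and (8) now give

$$(1-3\eta)mL\le\Big(\sum_{p\in\mathcal P}\frac{\delta_p\log p}p\Big)^\gamma\big(LmM^{\beta'}\big)^{1-\gamma}.$$

As $\beta'(1-\gamma)=\gamma$, it follows that

$$\sum_{p\in\mathcal P}\frac{\delta_p\log p}p\ge(1-15\eta)\,\delta L.\tag{10}$$

*Step 5: the contradiction.* Let $S=\{p\in\mathcal P:\Psi(F_p)\ge\mathrm e^{1/L}\Psi(F)\}$. For $p\le Y$ we have $p^{-\sigma}\le1-\frac\sigma2\log p$. By (9), the primes outside $S$ contribute to (10) at most

$$\mathrm e^{1/L}\delta\sum_{p\le Y}\frac{\log p}p\Big(1-\frac\sigma2\log p\Big)\le\delta L\Big(1-\frac{\sigma L}6\Big).$$

Since $\eta=o(\sigma L)$, the primes in $S$ contribute at least $\delta$. Each contributes at most $\mathrm e(\log y)/y$, so $|S|\ge\sqrt y$.

An element of $I$ has at most $6L^{1/10}$ prime factors in $S$, so Lemma 6 applies. By the minimality of $m$, every $p\in S$ satisfies

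$$P(F_p)\ge c_0\Psi(F_p)^{1/6}>\mathrm e^{1/(6L)}P(F).$$

Averaging the inequality $P(F)\ge\Pr[\partial_pF\ne0]-\Pr[F=0,\ \partial_pF\ne0]$ over $S$ yields

$$P(F)\ge\mathrm e^{1/(6L)}P(F)-O(y^{-1/6}).$$

Hence $P(F)\ll Ly^{-1/6}$, which contradicts (7). □

## 5. ONE SET OF INDICES FOR ALL PROFILES

We now pass from a single divisor sum to all radial profiles, and then to arbitrary profiles. For rational weights, a rank argument replaces the infinite family by a finite one. For integer weights, a second use of Lemma 6 saves a logarithm.

**Lemma 8.** Let $\tau\ge1$ and $X=\Gamma_1\sqrt\tau$. Take $n$ independent random indices, where

**(a)** $n\ge\Gamma_2X$ in the rational model;

**(b)** $n\ge\Gamma_2X/\log X$ in the integer model.

Except with probability $O(X\exp(-c_1n/\sqrt X))$, every nonzero radial profile of size at most $\tau$, whose orders involve only large primes, has a nonzero transform at one of these indices.

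**Proof.** **(a)** Suppose some such profile vanishes at all indices. Among the nonzero divisor sums $F$ that involve only large primes, satisfy $m(F),X(F)\le X$ and vanish at all indices, choose one with $I=I(F)$ minimal under inclusion. One exists by Lemma 5(a). Put $m=|I|$ and $\delta=m/X$.

The divisor sums with coefficients supported in $I$ that vanish at all indices form a one-dimensional space. Otherwise we could cancel the coefficient at a maximal element of $I$ and obtain a smaller set. Hence some $m-1$ of the indices already determine $F$ up to a scalar.

Fix $I$ and the positions of these $m-1$ indices, and condition on their values. By Theorem 7, the resulting $F$ vanishes at all other indices with probability at most $\exp(-c_0n\sqrt\delta/2)$. By Lemma 5(b), the number of choices for $I$ and the positions is at most

$$\Big(\frac{2\mathrm e^2}{\delta^3}\Big)^m\Big(\frac{\mathrm en}m\Big)^m=\exp\Big(X\delta\log\frac{2\mathrm e^3n}{X\delta^4}\Big).$$

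If $\Gamma_2$ is large, this is at most $\exp(c_0n\sqrt\delta/4)$ for all $\delta\in(0,1]$. Summing over $m\le X$ and using $\delta\ge1/X$ proves (a).

**(b)** Bounded $X$ is covered by (a), so let $X$ be large and put $L=\log X$. Fix $m\le X$ and $\delta=m/X$. Let $\mathcal F$ be the family of transforms $F$ under consideration with $m(F)=m$. Lemma 5(c) gives

$$\log|\mathcal F|\le5X\delta\log(4/\delta).\tag{11}$$

It suffices to bound the failure probability for $\mathcal F$ by $O(\exp(-c_1n/\sqrt X))$.

If $\delta\le L^{-3}$, each $F$ vanishes at all indices with probability at most $\exp(-c_0n\sqrt\delta)$. Moreover $n\sqrt\delta\ge\Gamma_2X\delta^{5/6}$. For large $\Gamma_2$, a union bound with (11) settles this case. From now on let $\delta>L^{-3}$.

*Step 1: many derivatives are often nonzero.* Put

$$Y=16X/\delta^2,\qquad u=\Gamma_3\log(2/\delta),\qquad y=Y^{1/u}.$$

Then $u\ll\log L$ and $\log y\ge L/u$. The number of $y$-smooth integers up to $Y$ is $O(Y\mathrm e^{-u/2})$ [10, Theorem III.5.1]. We fix $\Gamma_3\ge2$ so that this number is at most $m/4$.

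Let $F\in\mathcal F$. Write $m_p=m(F_p)$ and $X_p=X(F_p)$, both taken as zero if $F_p=0$. At most $m/4$ elements of $I(F)$ exceed $Y$. Hence $\sum_{y<p\le Y}m_p\ge m/2$.

Each $d\in I(F)$ is at most $X^3$ and so has at most $3u$ prime factors above $y$. Thus $\sum_{p>y}\sqrt p\,X_p^{3/2}\le3uX^{3/2}$. By Hölder's inequality,

$$\sum_{y<p\le Y}X_p\le(3u)^{2/3}X\Big(\sum_{y<p\le Y}\frac1p\Big)^{1/3}\le\Gamma_4uX.$$

Let $S=S(F)$ consist of the primes $p\in(y,Y]$ with $m_p>\delta X_p/(4\Gamma_4u)$. Then $\sum_{p\in S}m_p\ge m/4$. Also

$$m_p\le2X_p\le2Xy^{-1/3}\qquad(p>y),\tag{12}$$

so $|S|\ge\delta y^{1/3}/8\ge y^{1/4}$. By Theorem 7, every $p\in S$ satisfies

$$P(F_p)\ge\rho:=c_0\sqrt{\delta/(4\Gamma_4u)}.$$

*Step 2: all these derivatives can be controlled at once.* The random variable $\partial_pF$ depends on $F$ only through $F_p$. By (12) and Lemma 5(c), only $\exp(O(LXy^{-1/3}))$ pairs $(p,F_p)$ arise from $F\in\mathcal F$ and $p\in S(F)$.

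For each pair, the probability that $\partial_pF\ne0$ at fewer than $\rho n/2$ indices is at most $\exp(-\rho n/8)$. We have $\rho n\ge XL^{-3}$, while $y$ exceeds every fixed power of $L$. So, except with probability $\exp(-\rho n/10)$, each of these derivatives is nonzero at $\rho n/2$ or more indices. Call this event $\mathcal E$.

*Step 3: the union bound.* Fix $F\in\mathcal F$. Let $Z_i$ be the variable of Lemma 6 for $F$, $S(F)$ and the $i$th index. The lemma applies because $3u\ll\log L$, and it gives $\mathbb EZ_i\ll y^{-1/12}$.

If $\mathcal E$ occurs and $F$ vanishes at all indices, then $\sum_iZ_i\ge\rho n/2$. The $Z_i$ are independent and lie in $[0,1]$, so

$$\Pr\Big[\sum_iZ_i\ge\frac{\rho n}2\Big]\le\Big(\frac{2\mathrm e\,\mathbb EZ_1}\rho\Big)^{\rho n/2}\le\exp\Big(-\frac{\rho nL}{26u}\Big).$$

Now $\rho nL/u\gg\Gamma_2X\delta^{1/2}u^{-3/2}$, and $\delta^{1/2}u^{3/2}\log(4/\delta)$ is bounded. For large $\Gamma_2$, the exponent $\rho nL/(26u)$ is therefore at least twice the bound (11). The failure probability for $\mathcal F$ is at most

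$$\exp(-\rho n/10)+\exp(-\rho nL/(52u))\le2\exp(-n/\sqrt X).\qquad\square$$

**Proof of Theorem 1.** Put $t=2s$. The difference of two profiles of size at most $s$ has size at most $t$. So we need $K$ such that no nonzero profile of size at most $t$ has $\hat f=0$ on $K$. For bounded $t$ we take $K=\{1,\dots,t\}$ and use the Vandermonde determinant. Let $t$ be large.

Take $n=\lceil\Gamma_5\sqrt t\,\rceil$ independent random indices in the rational model, and $n=\lceil\Gamma_5\sqrt t/\log t\rceil$ in the integer model. Truncate each to the integer $\prod_{p\le t+1}p^{V_p}$, and let $K$ be the set of these integers.

Apply Lemma 4 to a nonzero $f$ with $\|f\|\le t$. The resulting pattern has $W\le t$. Any prime $p>t+1$ in $R$ has $r_p=0$, a condition that all elements of $K$ satisfy, so we delete these primes from $R$. This only decreases $W$. The orders in the support of $g$ have totient at most $t$, so truncation does not affect $\hat g$.

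A remaining pattern has at most $\log_2t$ large primes, and its exponents are encoded by the integer $\prod p^{r_p}\le t$. There are thus $\exp(O(\log^2t))$ patterns. Fix one, and put $\tau=t/W$ and $X=\Gamma_1\sqrt\tau$.

Let $\kappa=\log_2(4/3)<0.42$. For small $p$ we have $\Pr[V_p=r]\ge\frac14p^{-\kappa r}$. For large $p$ we have $\Pr[V_p=r]\ge\max(2,p^r)^{-\kappa}$. A random index therefore matches the pattern with probability at least $c_2W^{-\kappa}$. Except with probability $\exp(-n_W/4)$, the number of matching indices is at least

$$n_W=\tfrac12c_2nW^{-\kappa}.$$

We have $\sqrt t\,W^{-\kappa}=\sqrt\tau\,W^{1/2-\kappa}$ and $\log t\ll W^{1/2-\kappa}\log X$. So for large $\Gamma_5$, the number $n_W$ satisfies the hypothesis of Lemma 8 in either model. Moreover,

$$\frac{n_W}{\sqrt X}\gg\frac{t^{1/4}W^{1/4-\kappa}}{\log t}\ge\frac{t^{1/2-\kappa}}{\log t}\ge t^{1/13}.$$

Condition on the exponents of the primes in $R$. The other exponents of the matching indices remain independent, with their original laws. They are the only exponents that matter for a radial profile whose orders avoid $R$. By Lemma 8, except with probability $O(\sqrt t\exp(-c_3t^{1/13}))$, every such nonzero profile of size at most $\tau$ has a nonzero transform at some matching index.

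The sum of these failure probabilities over all patterns tends to zero. If no failure occurs, Lemma 4(b) shows that every nonzero $f$ of size at most $t$ has $\hat f(k)\ne0$ for some $k\in K$. □

## 6. CONCLUSION

We have determined the order of the number of Fourier coefficients needed to identify $s$ shifts from exact data, in the worst case over the signal length. The reference spectrum is assumed to be nonzero at the chosen indices.

| Weights | Number of coefficients | Source |
|---|---|---|
| real | $\Theta(s)$ | Prony's method, dimension count |
| rational | $\Theta(\sqrt s)$ | Theorems 1(a) and 2(a) |
| unit | $\Theta(\sqrt s/\log s)$ | Theorems 1(b) and 2(b) |

One set of indices serves all lengths, and a random choice succeeds with probability tending to one as $s$ grows. The constants in our upper bounds are very large, so the improvement over $2s$ is asymptotic. We have not given an efficient decoder or a guarantee under noise. Both remain open, as does an explicit construction of the index sets.
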